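# Nonconvex half-spaces and weak Minty points in equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the published convergence theorem for the subgradient extragradient method on Hadamard manifolds fails on $\mathbb H^2\times\mathbb H^2\times\mathbb R^3$, and we replace it by two results. First, the original method converges on every real-analytic Hadamard manifold for solvable smooth pseudomonotone problems and sufficiently short steps, although its half-spaces need not be convex. Second, replacing the half-space step by a geodesic average gives a method for all Hadamard manifolds that needs neither smoothness nor pseudomonotonicity. Under the usual convexity, semicontinuity and Lipschitz-type conditions, with constants $c_1,c_2$, it suffices to have a weak Minty point, in a function-value sense defined here, with parameter $\rho<1/(c_1+c_2)$. For suitable constant parameters, all cluster points are solutions and a best-iterate rate holds independently of curvature. The whole sequence converges if every solution is such a point. The bound on $\rho$ is sharp for this method when $c_1=c_2$.

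*Keywords:* Equilibrium problem, Hadamard manifold, Subgradient extragradient algorithm, Weak Minty condition.
*2010 MSC:* Primary 90C33; Secondary 49M37.

## 1. Introduction

The equilibrium problem (EP) is a common formulation of minimization problems, saddle point problems and Nash games. The extragradient method solves it by two optimization programs over the feasible set in each iteration. The subgradient extragradient method (SEGM) of Censor, Gibali and Reich [5], carried over to EPs by Hieu [13], solves the second program over a supporting half-space instead.

Ali-Akbari [3, Theorem 3.8] states that SEGM converges on every Hadamard manifold for pseudomonotone Lipschitz-type bifunctions and steps $\lambda<\min\{1/(2c_1),1/(2c_2)\}$. The proof applies the optimality condition for convex programs to the exponential image of a tangent half-space. Such sets are convex in constant curvature [10], but not in general; see [14] for related difficulties. Other methods for pseudomonotone EPs on Hadamard manifolds appear in [6, 9, 17].

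In linear spaces, pseudomonotonicity has been relaxed to the weak Minty condition $\langle F(y),y-p\rangle\ge-\rho\|F(y)\|^2$ of [7]. For $L$-Lipschitz operators, the range $\rho<1/L$ was reached, with constraints, by inexact proximal point schemes [2, 16]. For unconstrained equations it was recently reached by the single-call optimistic gradient method [8], overturning a negative claim in [12]. We know of no corresponding result for EPs on curved spaces.

We prove three results.

1. Theorem 3.8 of [3] is false, even for a monotone problem that is smooth in the second variable (Theorem 3.2).
2. SEGM does converge for solvable pseudomonotone problems if the metric is real-analytic, the bifunction satisfies the smoothness condition (S) below, and $\lambda$ is below a non-explicit, problem-dependent threshold (Theorem 3.4). Convexity of the bifunction compensates for the nonconvexity of the half-spaces.
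3. Our main result, Theorem 4.6, replaces the second program by a geodesic average. It covers every solvable problem and every step size considered in [3], and it replaces pseudomonotonicity by a weak Minty condition with $\rho(c_1+c_2)<1$. It gives cluster points that are solutions, a curvature-free rate, and full convergence when all solutions satisfy that condition.

The averaged iteration is Malitsky's golden ratio scheme [15] with a smaller weight. That scheme was adapted to EPs in [19] and to Hadamard manifolds in [6]. Other weights are studied in [1, 18], and [1] also treats Euclidean weak Minty problems. Without constraints in $\mathbb R^d$, the scheme is an optimistic gradient method, so that case of our range for $\rho$ is due to [8]. What is new is that the full range survives constraints, nonsmooth bifunctions and arbitrary nonpositive curvature, with one program per iteration.

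Section 2 collects the geometric tools. Section 3 treats SEGM, and Section 4 treats the averaged algorithm.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, $K\subseteq M$ is nonempty, closed and convex, and $\log_x=\exp_x^{-1}$. The function $d^2$ is smooth, and the gradient of $d^2(x,\cdot)$ at $y$ is $-2\log_yx$. For all points $x,y,u$ and every geodesic $\gamma:[0,1]\to M$, the standard comparison inequalities give

$$d^2(x,u)\ge d^2(x,y)+d^2(y,u)-2\langle\log_yx,\log_yu\rangle,\tag{2.1}$$

$$d^2(x,\gamma(t))\le(1-t)d^2(x,\gamma(0))+td^2(x,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)).\tag{2.2}$$

By (2.1), each map $\log_u$ is $1$-Lipschitz. Hence the gradient of $d^2(x,\cdot)-d^2(y,\cdot)$ has norm at most $2d(x,y)$, and

$$d^2(x,u)-d^2(y,u)-d^2(x,u')+d^2(y,u')\le2d(x,y)d(u,u').\tag{2.3}$$

If $g:K\to\mathbb R$ is convex and lower semicontinuous, then $g+\frac12d^2(x,\cdot)$ has a unique minimizer on $K$. This fact and the next lemma are standard; see [4].

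**Lemma 2.1.** *Let $y$ be this minimizer.*

1. *For all $u\in K$, $\;2[g(u)-g(y)]\ge d^2(x,y)+d^2(y,u)-d^2(x,u)$.*
2. *If $x'$ lies on the geodesic from $x$ to $y$ and $d(x',y)=\beta d(x,y)$ with $0<\beta\le1$, then $y$ also minimizes $\beta g+\frac12d^2(x',\cdot)$ on $K$.*

**Proof.** 1) Compare $y$ with the point at time $t$ on the geodesic from $y$ to $u$. Use convexity and (2.2), divide by $t$, and let $t\to0$.

2) The triangle inequality and convexity of the square give $d^2(x,u)\le(1-\beta)d^2(x,y)+\beta^{-1}d^2(x',u)$, with equality at $u=y$. □

## 3. Subgradient extragradient algorithm

Let $f$ be a real bifunction, defined at least on $K\times K$, with $f(x,x)=0$. We write $EP(f,K)$ for the set of $p\in K$ such that $f(p,u)\ge0$ for all $u\in K$. The conditions of [3] are:

- **(C1)** $f$ is pseudomonotone on $K$: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(C2)** $f$ is upper semicontinuous in the first variable.
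- **(C3)** $f$ is convex and lower semicontinuous in the second variable.
- **(C4)** There are $c_1,c_2>0$ such that, for all $x,y,z\in K$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z).$$

In this section only, $f$ is defined on $M\times M$ and satisfies the following condition.

- **(S)** Each $f(x,\cdot)$ is convex and $C^3$ on $M$. For every bounded set there is $\Lambda$ such that, for $x,y$ in that set, the covariant derivatives of orders $1,2,3$ of $f(x,\cdot)$ at $y$ have norm at most $\Lambda$, and
$$\|\operatorname{grad}_2f(x,y)-\operatorname{grad}_2f(y,y)\|\le\Lambda d(x,y).$$

Under (S), Algorithm 3.2 of [3] reads as follows.

**Algorithm 3.1.** *Initialization.* Take $x_0\in K$ and $\lambda>0$.

*Step 1.* Let $y_n$ minimize $\lambda f(x_n,\cdot)+\frac12d^2(x_n,\cdot)$ on $K$. Stop if $y_n=x_n$.

*Step 2.* Put $w_n=\log_{y_n}x_n-\lambda\operatorname{grad}_2f(x_n,y_n)$. Let $x_{n+1}$ be any minimizer of $\lambda f(y_n,\cdot)+\frac12d^2(x_n,\cdot)$ on
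$$T_n=\{u\in M:\langle w_n,\log_{y_n}u\rangle\le0\}.$$

Optimality of $y_n$ gives $K\subseteq T_n$. A minimizer exists in Step 2 because $T_n$ is closed and the objective is continuous and coercive.

**Theorem 3.2.** *Let $M=\mathbb H^2\times\mathbb H^2\times\mathbb R^3$ and $0<\lambda<1/3$. There are a closed convex set $K$, a point $x_0\in K$ and a continuous bifunction $f$ satisfying (S) such that:*

1. *$f(x,y)+f(y,x)\le0$ on $K\times K$, (C4) holds on all of $M$ with $c_1=c_2=3/2$, and $EP(f,K)$ is a singleton;*
2. *every run of Algorithm 3.1 from $x_0$ is infinite and satisfies $\inf_{n\ge1}d(x_n,K)>0$.*

**Proof.** Multiplying the metric tensor and $f$ by the same constant changes neither the iterates nor $c_1,c_2$. We may therefore give the hyperbolic planes curvature $-\varepsilon^2$, with $\varepsilon\le1/2$ to be chosen.

*Construction.* Each plane has Fermi coordinates $(t_i,h_i)$ and metric $\cosh^2(\varepsilon h_i)\,dt_i^2+dh_i^2$. Write points of $M$ as $x=(t,h,k,e)$ and $u=(t',h',k',e')$, with $t,h,k\in\mathbb R^2$ and $e\in\mathbb R$. The distance $d$ dominates the Euclidean distance of the coordinates. Let $o$ be the origin, and let $K=\{h=k=0,\ e=0\}$, a totally geodesic Euclidean plane.

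Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$ and $\Pi$ the projection onto the unit disc. Put
$$\omega=\lambda/25,\qquad F(t)=\omega(Jt+t-\Pi t),\qquad m=\min\{1,|k|\}.$$
The map $F$ is monotone and $2\omega$-Lipschitz. Let $c(s)=\varepsilon^{-1}\log\cosh(\varepsilon s)$. Let $\chi$ be smooth and convex, equal to $s$ for $s\ge0$ and constant for $s\le-\varepsilon^4$. Then $0\le\chi'\le1$ and $\chi(s)\ge s^+-\varepsilon^4$. Define $f(x,u)=g_x(u)-g_x(x)$, where

$$g_x(u)=\sum_{i=1}^2\Big[F_i(t)t_i'+|F_i(t)|c(h_i')+(\varepsilon^{-3}+m)\chi(h_i')\Big]+\langle t,k'\rangle-\varepsilon^{-4}e'+\frac\varepsilon2d^2(o,u).$$

*The hypotheses.* The functions $\pm t_i+c(h_i)$ are Busemann functions, hence convex. The eigenvalues of $\operatorname{Hess}h_i$ are $0$ and $\varepsilon\tanh(\varepsilon h_i)$, so $\operatorname{Hess}\chi(h_i)\ge-\varepsilon^6$. Since $(\varepsilon^{-3}+1)\varepsilon^6\le\varepsilon$, the last term makes $g_x$ convex.

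The function $g_x-g_y$ has Lipschitz constant at most $(4\omega+\sqrt2+1)d(x,y)\le3d(x,y)$. This gives (S), and also (C4) on $M$, because
$$f(x,z)-f(x,y)-f(y,z)\le3d(x,y)d(y,z).$$
On $K$ we have $f(x,u)=\langle F(t),t'-t\rangle+\frac\varepsilon2(|t'|^2-|t|^2)$. This bifunction is monotone, and its only solution is $o$.

*One step as $\varepsilon\to0$.* Let $x_0=((1,0),0,0,0)$ and
$$\Omega=\{1/2\le|t|\le2,\quad |h|\le1,\quad \lambda^2\omega/4\le|k|\le1,\quad |e|\le1\}.$$
We claim that, for small $\varepsilon$, every step from $\Omega\cup\{x_0\}$ ends in $\Omega$. Take a sequence $\varepsilon\to0$ and points $x_\varepsilon\to x=(t,h,k,e)$ in this compact set. Let $y_\varepsilon,w,T,z_\varepsilon$ be the objects produced by one step from $x_\varepsilon$, with $z_\varepsilon$ the new iterate. It suffices to show that $z_\varepsilon$ is bounded and that its cluster points lie in the interior of $\Omega$.

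The metrics converge smoothly to the Euclidean metric on bounded sets. Thus $y_\varepsilon=(\hat t_\varepsilon,0,0,0)$ with $\hat t_\varepsilon\to\hat t=t-\lambda F(t)$. Put
$$G(u)=\lambda f(y_\varepsilon,u)+\tfrac12d^2(x_\varepsilon,u)-\tfrac12d^2(x_\varepsilon,y_\varepsilon),\qquad R(u)=G(u)+\langle w,\log_{y_\varepsilon}u\rangle.$$
Then $R(z_\varepsilon)\le G(z_\varepsilon)\le0$. Convexity of $g_{x_\varepsilon}$, the Lipschitz bound above and (2.1) give
$$R(u)\ge\tfrac12d^2(y_\varepsilon,u)-3\lambda d(x_\varepsilon,y_\varepsilon)d(y_\varepsilon,u).$$
So $z_\varepsilon$ is bounded.

Let $N_i(u)$ be the $h_i$-component of $\log_{y_\varepsilon}u$, and let $D=F(\hat t)-F(t)$. The terms with $\varepsilon^{-4}$ cancel in $R$. Uniformly on bounded sets, we obtain

$$R(u)=Q(u)+\lambda\varepsilon^{-3}\sum_i[\chi(h_i')-N_i(u)]+o(1),\tag{3.1}$$

where
$$Q(u)=\tfrac12\big(|t'-\hat t|^2+|h'|^2+|k'|^2+e'^2\big)+\lambda\langle D,t'-\hat t\rangle-\lambda m(h_1'+h_2')-\lambda^2\langle F(t),k'\rangle.$$

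Put $\Sigma(s)=\sinh(s)/s$, and let $r_i$ be the distance from $y_\varepsilon$ to $u$ in the $i$-th plane. The hyperbolic law of sines gives $N_i=h_i'\,\Sigma(\varepsilon h_i')/\Sigma(\varepsilon r_i)$. Moreover,
$$\Sigma(\varepsilon r_i)-\Sigma(\varepsilon h_i')\ge\varepsilon^2(r_i^2-h_i'^2)/6\ge\varepsilon^2(t_i'-\hat t_{\varepsilon,i})^2/6.$$
On bounded sets, $\Sigma(\varepsilon r_i)\le2$ for small $\varepsilon$. Therefore

$$\chi(h_i')-N_i+\varepsilon^4\ge\begin{cases}|h_i'|/2,&h_i'\le0,\\ \varepsilon^2h_i'(t_i'-\hat t_{\varepsilon,i})^2/12,&h_i'\ge0.\end{cases}\tag{3.2}$$

Pass to a subsequence with $z_\varepsilon\to z$. By (3.1), (3.2) and $R(z_\varepsilon)\le G(z_\varepsilon)\le0$, we have $Q(z)\le\liminf G(z_\varepsilon)$, and $z$ belongs to
$$S=\{u:\ h_i'\ge0,\ \ h_i'(t_i'-\hat t_i)=0\ \text{ for }i=1,2\}.$$

Conversely, let $u\in S$ with $e'=0$. Put $u_\varepsilon=(t'-\hat t+\hat t_\varepsilon,h',k',e_\varepsilon)$, choosing $e_\varepsilon$ so that $\langle w,\log_{y_\varepsilon}u_\varepsilon\rangle=0$. The $e$-component of $w$ is $\lambda\varepsilon^{-4}+O(1)$ and its other components are $O(\varepsilon^{-3})$, so $e_\varepsilon\to0$. The sum in (3.1) vanishes at $u_\varepsilon$. Hence
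$$G(z_\varepsilon)\le G(u_\varepsilon)=R(u_\varepsilon)\to Q(u).$$
It follows that $z$ minimizes $Q$ on $S$.

*The minimizers.* A minimizer has $e'=0$ and $k'=\lambda^2F(t)$. Each pair $(t_i',h_i')$ is either $(\hat t_i,\lambda m)$, contributing $-\lambda^2m^2/2$, or $(\hat t_i-\lambda D_i,0)$, contributing $-\lambda^2D_i^2/2$. We have $\omega/2\le|F(t)|\le3\omega$ and $|D|\le6\lambda\omega^2$. So $z$ strictly satisfies the conditions on $h,k,e$ that define $\Omega$.

If $x=x_0$, then $|t'-t|\le\lambda|F(t)|+\lambda|D|<1/2$. If $x\in\Omega$, then $m\ge\lambda^2\omega/4>|D|$, which forces $t'=\hat t$. With $\tau=\lambda\omega$,
$$|\hat t|^2=\big(|t|-\tau(|t|-1)^+\big)^2+\tau^2|t|^2.$$
This increases with $|t|$, exceeds $1/4$ at $|t|=1/2$, and is less than $4$ at $|t|=2$. In both cases $z$ is interior to $\Omega$, which proves the claim.

For small $\varepsilon$ we also have $y_0\ne x_0$. Since $x_n\in\Omega$ for $n\ge1$, the run never stops and stays a positive distance from $K$. □

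Thus no step-size bound depending only on $c_1,c_2$ works on all Hadamard manifolds. For a fixed smooth problem, however, short steps suffice when the metric is analytic. The reason is the following inequality. Its proof uses the idea of deriving Bernstein-type inequalities from the Noetherian property, as in [11].

**Lemma 3.3.** *Let the metric of $M$ be real-analytic, let $\Omega$ be a closed ball, and let $\Lambda>0$. There is $C$ with the following property. If $g$ is convex and $C^3$ on $M$, with covariant derivatives of orders $1,2,3$ bounded by $\Lambda$ within distance $1$ of $\Omega$, then for $y,p\in\Omega$ and $P=\log_yp$,*
$$\|\operatorname{Hess}g(y)P\|^2\le CB,\qquad B:=g(p)-g(y)-\langle\operatorname{grad}g(y),P\rangle.$$

**Proof.** For $t\in[0,1]$, put $u_t=\exp_y(tP)$ and
$$b_t(q)=g(u_t)-g(q)-\langle\operatorname{grad}g(q),\log_qu_t\rangle.$$
By convexity, $b_t\ge0$ and $b_t(y)\le B$. On the unit ball about $y$, the gradient and Hessian of $b_t$ are bounded by some $C_0=C_0(\Omega,\Lambda)$. Evaluating $b_t$ at $\exp_y(-\operatorname{grad}b_t(y)/C_0)$ gives

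$$\|\operatorname{grad}b_t(y)\|^2\le2C_0B.\tag{3.3}$$

Let $V=\operatorname{grad}g(y)$ and $A=\operatorname{Hess}g(y)P$. Let $H_t$ be the Hessian of $\frac12d^2(\cdot,u_t)$ at $y$. Differentiation gives
$$\operatorname{grad}b_t(y)=\Phi(t,\vartheta):=-tA+(H_t-I)V,\qquad\vartheta=(y,P,V,A).$$
By Hessian comparison, $H_t=I+O(t^2)$, so $\partial_t\Phi(0,\vartheta)=-A$.

Now regard $\vartheta$ as a free parameter in a compact subset of $TM\oplus TM\oplus TM$ determined by $\Omega$ and $\Lambda$. Since $\exp$ and $d^2$ are analytic, so is $\Phi$. Fix $\vartheta_0$ and an analytic local frame. The ring of analytic germs at $(0,\vartheta_0)$ is Noetherian, so the module generated by the germs $\partial_t^j\Phi$, $j\ge0$, is finitely generated. Hence there are $l\ge1$ and $t_0\in(0,1]$ such that
$$\partial_t^{l+1}\Phi=\sum_{j=0}^l\phi_j\,\partial_t^j\Phi$$
for $t\in[0,t_0]$ and $\vartheta$ near $\vartheta_0$, with bounded scalar coefficients $\phi_j$.

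In the supremum norm on $[0,t_0]$, the standard interpolation inequality gives, for every $\nu>0$,
$$\max_{j\le l}\|\partial_t^j\Phi\|_\infty\le\nu\|\partial_t^{l+1}\Phi\|_\infty+C_\nu\|\Phi\|_\infty.$$
For small $\nu$, the differential equation lets us absorb the first term on the right. Thus $\|A\|\le C\|\Phi(\cdot,\vartheta)\|_\infty$ near $\vartheta_0$. A finite cover of the parameter set and (3.3) complete the proof. □

**Theorem 3.4.** *Let the metric of $M$ be real-analytic. Let $f$ satisfy (C1), (C2) and (S), and suppose $EP(f,K)\ne\emptyset$. For every $x_0\in K$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, every run of Algorithm 3.1 stops at or converges to a point of $EP(f,K)$.*

**Proof.** Fix $p_0\in EP(f,K)$ and a closed ball $\Omega$ centered at $p_0$ that contains $x_0$. Let $\lambda\le1$. Below, $C$ denotes constants depending only on $M$, $f$ and $\Omega$.

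Consider one step from $x\in\Omega$, producing $y$, $w$ and the new iterate $z$. Lemma 2.1(1) and convexity give
$$d^2(y,p_0)\le d^2(x,p_0)+2\lambda\|\operatorname{grad}_2f(x,p_0)\|\,d(y,p_0),$$
so $y$ lies in a fixed ball. Put
$$g=f(y,\cdot),\qquad X=\log_yx,\qquad Z=\log_yz,\qquad s=\|X\|.$$
Compare $z$ with $y$ in Step 2, and use (2.1), $\langle w,Z\rangle\le0$ and (S):
$$0\ge\langle\lambda\operatorname{grad}g(y)-X,Z\rangle+\tfrac12\|Z\|^2\ge-C\lambda s\|Z\|+\tfrac12\|Z\|^2.$$
Hence $\|Z\|\le C\lambda s$.

Let $p\in EP(f,K)\cap\Omega$ and $P=\log_yp$. Since $\langle w,P\rangle\le0$, the curve $\exp_y(Z+tP)$, $t\ge0$, is feasible in Step 2. The objective therefore has a nonnegative derivative along it at $t=0$.

The gradient in $Z$ of $\frac12d^2(\exp_yX,\exp_yZ)$ is smooth, and it equals $Z-X$ whenever $X=0$ or $Z=0$. So it differs from $Z-X$ by at most $Cs\|Z\|$. Consequently

$$\langle X-Z,P\rangle\le\lambda\,d(g\circ\exp_y)_Z(P)+C\lambda s^2.\tag{3.4}$$

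By (C1), $g(p)\le0=g(y)$. Thus $\langle\operatorname{grad}g(y),P\rangle\le-B$, with $B$ as in Lemma 3.3. Taylor's formula and that lemma, applied on a larger fixed ball, give
$$d(g\circ\exp_y)_Z(P)\le-B+C\sqrt B\,\|Z\|+C\|Z\|^2\le C\|Z\|^2.$$
So (3.4) yields $\langle X-Z,P\rangle\le C\lambda s^2$. By Taylor's formula and (2.1),
$$\begin{aligned}d^2(z,p)&\le d^2(y,p)-2\langle Z,P\rangle+C\|Z\|^2\\&\le d^2(x,p)-s^2+2\langle X-Z,P\rangle+C\|Z\|^2\\&\le d^2(x,p)-(1-C\lambda)s^2.\end{aligned}$$

Choose $\lambda_0\le1$ with $C\lambda_0\le1/2$. Taking $p=p_0$ shows inductively that $x_n\in\Omega$, and that $d(x_n,y_n)\to0$ in an infinite run. For $u\in K$, convexity, (S) and $\langle w_n,\log_{y_n}u\rangle\le0$ give
$$f(y_n,u)\ge-(\lambda^{-1}+C)\,d(x_n,y_n)\,d(y_n,u).$$
A stopping point is therefore a solution. By (C2), so is any cluster point $\hat x$. Since $\hat x\in\Omega$, the sequence $d(x_n,\hat x)$ is nonincreasing, and $x_n\to\hat x$. □

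## 4. Averaged algorithm

From now on, $M$ is an arbitrary Hadamard manifold and $f:K\times K\to\mathbb R$ satisfies only (C2)–(C4). Put $L=c_1+c_2$.

**Definition 4.1.** Let $\eta,\sigma,\rho,\kappa\ge0$. A point $y\in K$ is an *$(\eta,\sigma)$-solution* if
$$f(y,u)\ge-\eta-\sigma d(y,u)\qquad\forall u\in K.$$
A point $p\in K$ is a *$(\rho,\kappa)$-weak Minty point* if
$$f(y,p)\le\kappa\eta+\rho\sigma^2$$
for all $\eta,\sigma\ge0$ and all $(\eta,\sigma)$-solutions $y$.

Under (C1), every solution is a $(0,0)$-weak Minty point. If $K=\mathbb R^d$ and $f(y,u)=\langle F(y),u-y\rangle$, then $y$ is an $(\eta,\sigma)$-solution exactly when $\sigma\ge\|F(y)\|$, so we recover the usual weak Minty condition. With constraints, our condition implies the operator inequality used in [2, 16]; we do not claim the converse.

**Example 4.2.** Let $M$ have even dimension and fix $o\in M$. Let $J$ be an isometry of $T_oM$ with $J^2=-I$. Writing $X=\log_ox$ and $Y=\log_oy$, put
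$$f(x,y)=\langle JX-\tfrac1{10}X,\,Y-X\rangle+\tfrac1{20}(\|Y\|^2-\|X\|^2)$$
on the closed ball $K$ of radius $r$ about $o$. In the variable $y$, the first term has Hessian $O(r)$ and the second has Hessian at least $1/10$. So (C3) holds for small $r$. Since $\log_o$ is $1$-Lipschitz, (C4) holds with $L=\sqrt{1.01}$.

If $y$ is an $(\eta,\sigma)$-solution, testing with $u=\exp_o(-JY)$ gives $0.9\|Y\|^2\le\eta+2\sigma\|Y\|$. Hence $\|Y\|^2\le2\eta+5\sigma^2$. Also, $f(y,o)=f(o,y)=\|Y\|^2/20$. Thus $o$ is the only solution, and it is a $(1/4,1/10)$-weak Minty point with $\rho L<1$. Since $f(y,o)$ and $f(o,y)$ are both positive for $y\neq o$, the bifunction is not even quasimonotone.

**Algorithm 4.3.** *Initialization.* Take $x_1=y_0\in K$, $\lambda>0$ and $\alpha\in(0,1)$.

*Step 1.* Let $y_n$ minimize $\lambda f(y_{n-1},\cdot)+\frac12d^2(x_n,\cdot)$ on $K$.

*Step 2.* Put $x_{n+1}=\exp_{x_n}(\alpha\log_{x_n}y_n)$.

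Whenever $\rho L<1$, the parameters can be chosen so that

$$\rho<\lambda<\frac1L,\qquad0<\alpha\le\min\Big\{\frac1{2+\kappa},\frac{\theta\delta}4\Big\},\qquad\text{where }\ \theta=1-\lambda L,\quad\delta=1-\frac\rho\lambda.\tag{4.1}$$

Put $\beta=1-\alpha$, $a_n=d(x_n,y_n)$ and $b_n=d(y_{n-1},y_n)$. For $n\ge2$ we have $d(x_n,y_{n-1})=\beta a_{n-1}$, and we define
$$q_n=a_n^2-\beta^2a_{n-1}^2,\qquad s_n=-2\lambda f(y_{n-1},y_n)-q_n-b_n^2.$$

**Lemma 4.4.** *For $n\ge2$:*

1. *$s_n\ge0$, and $y_{n-1}$ is an $\big(s_n/(2\lambda),\,a_n/\lambda\big)$-solution;*
2. *$\beta s_n\le2\beta\lambda c_1b_{n-1}^2-(1+\beta-2\beta\lambda c_2)b_n^2+\alpha q_n$.*

**Proof.** 1) By Lemma 2.1(1), for $u\in K$,

$$-2\lambda f(y_{n-1},u)\le s_n+q_n+b_n^2-a_n^2+d^2(x_n,u)-d^2(y_n,u).\tag{4.2}$$

Since $q_n-a_n^2=-d^2(x_n,y_{n-1})$, inequality (2.3) bounds the right side by $s_n+2a_nd(y_{n-1},u)$. Taking $u=y_{n-1}$ shows that $s_n\ge0$.

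2) By Lemma 2.1(2), $y_{n-1}$ minimizes $\beta\lambda f(y_{n-2},\cdot)+\frac12d^2(x_n,\cdot)$ on $K$. Lemma 2.1(1) with $u=y_n$, followed by (C4), gives
$$\begin{aligned}b_n^2-q_n&\le2\beta\lambda[f(y_{n-2},y_n)-f(y_{n-2},y_{n-1})]\\&\le2\beta\lambda[f(y_{n-1},y_n)+c_1b_{n-1}^2+c_2b_n^2].\end{aligned}$$
Now substitute $2\lambda f(y_{n-1},y_n)=-s_n-q_n-b_n^2$. □

The next estimate takes the place of Fejér monotonicity.

**Lemma 4.5.** *Let $p$ be a $(\rho,\kappa)$-weak Minty point, assume (4.1), and put*
$$V_n=\beta d^2(x_n,p)+\alpha d^2(y_n,p)-\alpha\beta a_n^2+2\beta\lambda c_1b_n^2.$$
*Then*

$$V_n\ge d^2(x_{n+1},p)+2\beta\lambda c_1b_n^2\qquad(n\ge1),\tag{4.3}$$

$$V_n\le V_{n-1}-\theta b_n^2-\tfrac12\alpha\delta a_n^2\qquad(n\ge2).\tag{4.4}$$

**Proof.** Inequality (4.3) follows from (2.2). By Lemma 4.4(1) and Definition 4.1,
$$2\lambda f(y_{n-1},p)\le\kappa s_n+2\rho a_n^2/\lambda.$$
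Insert this in (4.2) with $u=p$, and multiply by $\alpha$. Since $\alpha(1+\kappa)\le\beta$ and $s_n\ge0$, Lemma 4.4(2) gives
$$\begin{aligned}\alpha[d^2(y_n,p)-d^2(x_n,p)]&\le\beta s_n+\alpha q_n+\alpha b_n^2-\alpha(2\delta-1)a_n^2\\&\le2\beta\lambda c_1b_{n-1}^2-2\beta(1-\lambda c_2)b_n^2+2\alpha q_n-\alpha(2\delta-1)a_n^2.\end{aligned}$$
Together with (4.3) at index $n-1$, this yields
$$V_n\le V_{n-1}-2\beta\theta b_n^2+2\alpha q_n-\alpha(2\delta-\alpha)a_n^2.$$

The triangle inequality gives $\beta a_{n-1}\ge|a_n-b_n|$, so $q_n\le2a_nb_n-b_n^2$. Since $\beta\theta+\alpha\ge\theta$,
$$V_n\le V_{n-1}-2\theta b_n^2+4\alpha a_nb_n-\alpha(2\delta-\alpha)a_n^2.$$
Finally, (4.1) gives $\alpha\le\delta/4$ and
$$4\alpha a_nb_n\le\alpha\delta a_n^2+\frac{4\alpha}\delta b_n^2\le\alpha\delta a_n^2+\theta b_n^2.$$
This proves (4.4). □

**Theorem 4.6.** *Let $K$ be a nonempty closed convex subset of a Hadamard manifold, and let $f:K\times K\to\mathbb R$ vanish on the diagonal and satisfy (C2)–(C4). Suppose there is a $(\rho,\kappa)$-weak Minty point $p$ with $\rho(c_1+c_2)<1$. Run Algorithm 4.3 with parameters satisfying (4.1). Then:*

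1. *The sequences $\{x_n\}$ and $\{y_n\}$ are bounded and have the same cluster points, all of which lie in $EP(f,K)$.*
2. *For every $N\ge1$, one of $y_1,\dots,y_N$ is a $\Big(\dfrac{\Gamma}{2\lambda N},\dfrac1\lambda\sqrt{\dfrac\Gamma N}\Big)$-solution, where*
$$\Gamma=\frac{10\,[d^2(x_1,p)+d^2(x_1,y_1)]}{\alpha\delta}.$$
3. *If every solution is a $(\rho,\kappa)$-weak Minty point, both sequences converge to one solution.*

*In particular, under (C1)–(C4) and $EP(f,K)\ne\emptyset$, they converge to a solution whenever $0<\lambda<1/L$ and $0<\alpha\le(1-\lambda L)/4$.*

**Proof.** Summing (4.4) gives
$$\sum_{n\ge2}b_n^2\le\frac{V_1}\theta,\qquad\sum_{n\ge2}a_n^2\le\frac{2V_1}{\alpha\delta}.$$
Since $\lambda c_2<1$, $q_n\le a_n^2$ and $\alpha\le\beta$, Lemma 4.4(2) gives $s_n\le2\lambda c_1b_{n-1}^2+a_n^2$. Also, $\lambda c_1<1$, and $2\lambda c_1b_1^2\le2V_1$ by (4.3). Hence

$$\sum_{n\ge2}(s_n+a_n^2)\le\Big(2+\frac2\theta+\frac4{\alpha\delta}\Big)V_1\le\frac{5V_1}{\alpha\delta}\le\Gamma.\tag{4.5}$$

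The last step uses $b_1=a_1$ and $d^2(y_1,p)\le2d^2(x_1,p)+2a_1^2$, which give $V_1\le2d^2(x_1,p)+2a_1^2$. In particular, $a_n$, $b_n$ and $s_n$ tend to zero.

1) By Lemma 4.5, $d^2(x_{n+1},p)\le V_1$. Since $a_n\to0$, both sequences are bounded and have the same cluster points. If $y_{n_j}\to\hat x$, then $\hat x\in K$. By (C2) and Lemma 4.4(1),
$$f(\hat x,u)\ge\limsup_jf(y_{n_j},u)\ge0\qquad\forall u\in K.$$

2) By (4.5), some $n\in\{2,\dots,N+1\}$ satisfies $s_n+a_n^2\le\Gamma/N$. Apply Lemma 4.4(1).

3) Let $\hat x$ be a cluster point. It is a solution, so Lemma 4.5 applies with $p=\hat x$. The corresponding sequence $V_n$ is nonincreasing and tends to zero along a subsequence. Thus $V_n\to0$, and (4.3) gives $x_n\to\hat x$.

The final assertion is the case $\rho=\kappa=0$. □

**Remark 4.7.** The strict inequality $\rho L<1$ cannot be relaxed for Algorithm 4.3. Take $M=K=\mathbb R$ and $f(x,y)=-Lx(y-x)$, so that $c_1=c_2=L/2$. The only solution is $0$, and it is a $(1/L,0)$-weak Minty point. The iteration is
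$$y_n=x_n+\lambda Ly_{n-1},\qquad x_{n+1}=x_n+\alpha\lambda Ly_{n-1}.$$
If $x_1>0$, then $x_{n+1}\ge x_n+\alpha\lambda Lx_1$. Hence $x_n\to\infty$ for every choice of $\lambda$ and $\alpha$.
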